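\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\RR}{\mathcal{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\vol}{vol}

\title{Benson type algorithms without break can need\\ exponentially many linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
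\maketitle

\begin{abstract}
The primal and dual Benson type algorithms of Hamel, L\"ohne and Rudloff contain an optional break command. With this command and a fixed ordering cone, the number of linear programs is polynomial in $1/\eps$, where $\eps$ is the tolerance relative to the range of the objectives. It is shown that without the command this number can be exponential in a power of $1/\eps$, for every ordering cone of dimension $q\geq 4$. For $q\leq 3$ it remains polynomial. For the usual ordering cone and $q \geq 4$, the worst case is determined to be $\exp(\eps^{-\Theta(q\log q)})$. Problems with four objectives and $O(M)$ variables and constraints are given for which the tolerance $M^{-3}$ leads to at least $2^M$ linear programs.
\end{abstract}

\section{Introduction}

Benson's algorithm \cite{Benson} and its dual variant \cite{ELS} approximate a polyhedron in the objective space from outside. They alternate between enumerating the vertices of the approximation and solving linear programs (LPs) that cut these vertices off. Hamel, L\"ohne and Rudloff \cite{HLR} gave versions for arbitrary solid pointed polyhedral ordering cones, each in two variants. The variant `break' returns to vertex enumeration after the first cut. The variant `no break' first cuts off every vertex whose error exceeds a tolerance $\eps$. In their experiment with three objectives \cite[Example 6.1]{HLR}, `no break' solves at most $1.5$ times as many LPs as `break', and it is the faster variant for the smallest tolerance. How many more LPs can it need?

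We show that the answer changes at four objectives. Let the objective values be scaled to a fixed range. Then the number of LPs of `break' is polynomial in $1/\eps$. Our main result, Theorem \ref{th_lower}, states that for every ordering cone of dimension $q\geq4$ and all small $\eps$ there are problems on which `no break' solves at least $\exp(\eps^{-(q\ln q)/42})$ LPs. This holds for the primal and for the dual algorithm, whichever optimal solutions the LP solver returns. In the primal case, `break' stops on the same problems after $O(\log(1/\eps))$ cuts. The effect does not require a large input: by Theorem \ref{th_small}, the number of LPs can be exponential in the number of variables and constraints while $1/\eps$ is polynomial in it. Upper bounds show that the condition $q\geq 4$ cannot be weakened and that, for the cone $\R^q_+$, the order $q\log q$ is correct. We have not optimized the constants.

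The closest earlier work known to us is by Alshahrani \cite{Als}, who adds several cuts per iteration in an algorithm for convex problems. He proves that the error bound $O(k^{2/(1-q)})$ after $k$ iterations, obtained in \cite{AUU} for single cuts, remains valid. He also observes in experiments that the additional cuts accelerate the growth of the number of vertices, but gives no lower bound for this growth. For two objectives, the number of scalar problems is well understood \cite{DDY,Rote}. For fixed $q$, methods with one cut per iteration are known to be polynomial in the size of the input and the exact output \cite{BM}, and to give multiplicative approximations in polynomial time \cite{NRTW}. Large intermediate polyhedra are familiar from convex hull algorithms \cite{ABS}, where the inequalities to be inserted are given in advance. Here the vertices of one iteration generate the inequalities of the next, so that the growth compounds.

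Section \ref{sec_pre} fixes the notation and Section \ref{sec_lvop} recalls the algorithms. The lower bound is proved in Section \ref{sec_lower} and the upper bounds in Section \ref{sec_upper}. Section \ref{sec_ex} gives the explicit problems with four objectives.

\section{Preliminaries}\label{sec_pre}

We write $e^i$ for the $i$-th unit vector, $\one$ for the all-one vector and $\alpha_+=\max\{\alpha,0\}$. Minima of vectors are taken componentwise. The dual cone of a cone $C$ is $C^+$, and $y\leq_C y'$ means $y'-y\in C$.

A solid polyhedron in $\R^q$ given by $N$ inequalities has at most $\binom Nq$ vertices. If $q\leq3$, it has at most $2N$ vertices by Euler's formula. We use Farkas' lemma in the following form. If an affine function is non-negative on a polyhedron $\{y\mid G_1(y)\geq0,\dots,G_N(y)\geq 0\}$ and vanishes at a point of it, then it is a non-negative combination of those $G_i$ that vanish at this point.

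Let $A$ and $A'$ be non-empty finite sets of affine functions on $\R^\nu$, and let $\Sigma\subseteq\R^\nu$ be a solid simplex. An element of $A$ is \emph{active} at $\xi$ if it attains $\max_{a\in A}a(\xi)$. A set $X$ \emph{exposes} $A$ if every $a\in A$ is the only active element at some point of $X$. With $\xi\in\Sigma$ we associate a system of linear equations: the elements of $A$ active at $\xi$ agree, the elements of $A'$ active at $\xi$ agree, and the equations of all facets of $\Sigma$ containing $\xi$ hold. We call $\xi$ a \emph{node} of $(A,A')$ if it is the only solution of this system. The vertices of $\Sigma$ are always nodes.

\section{Linear vector optimization}\label{sec_lvop}

This section recalls what is needed from \cite{HLR}. We restrict ourselves to bounded problems, so the first phase of the two-phase method plays no role. All computations are assumed to be exact.

\subsection{Problem setting}

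Let $q\geq2$, let $C\subseteq\R^q$ be a solid pointed polyhedral cone and let $c\in\Int C$ with $c_q=1$. The columns $w^1,\dots,w^\ell$ of the matrix $Z$ are the extreme directions of $C^+$, scaled such that $Z^Tc=\one$. They are the vertices of $W:=\{w\in C^+\mid c^Tw=1\}$, and $w^0$ denotes their mean. We have $\ell\geq q$, with equality for $C=\R^q_+$. The problem is to
\begin{equation}\tag{P}\label{p}
\text{minimize } Px \text{ with respect to } \leq_C \text{ over } S:=\{x\in\R^n\mid Bx\geq b\},
\end{equation}
where $P\in\R^{q\times n}$ and $B\in\R^{m\times n}$. An absolute tolerance is meaningful only after a scale has been fixed.

\begin{definition}
Problem \eqref{p} is \emph{normalized} if $S\neq\emptyset$ and $0\leq_C Px\leq_C c$ for all $x\in S$.
\end{definition}

We set $\sigma(w):=\min_{x\in S}w^TPx$ and
\[
w(y^*):=\Bigl(y^*_1,\dots,y^*_{q-1},1-\sum_{i<q}c_iy^*_i\Bigr)^T,\qquad \varphi(y,y^*):=w(y^*)^Ty-y^*_q .
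\]
The upper image of \eqref{p} and the lower image of its geometric dual are
\[
\P=P[S]+C,\qquad \D^*=\{y^*\mid w(y^*)\in W,\ y^*_q\leq\sigma(w(y^*))\}.
\]

\subsection{The variants `break' and `no break'}

Both algorithms approximate a polyhedron $\Q$ using a direction $d$. For a vertex $t$ of the current approximation, one LP yields the \emph{depth} $z(t):=\min\{z\mid t+zd\in\Q\}$ and a \emph{cut}. The cut is an affine function $G$ with $G\geq0$ on $\Q$ and $G(t+zd)=z-z(t)$ for all $z$.

In the \emph{primal algorithm} \cite[Algorithm 1]{HLR}, we have $\Q=\P$, $d=c$ and
\[
\T^0=\{y\mid (w^i)^Ty\geq\sigma(w^i),\ i=1,\dots,\ell\},\qquad z(t)=\max_{w\in W}\bigl(\sigma(w)-w^Tt\bigr).
\]
The cut is $G(y)=w^Ty-\sigma(w)$ for some maximizer $w$.

In the \emph{dual algorithm} \cite[Algorithm 2]{HLR}, we have $\Q=\D^*$, $d=-e^q$ and
\[
\T^0=\{y^*\mid w(y^*)\in W,\ \varphi(Px^0,y^*)\geq0\},\qquad z(t)=t_q-\sigma(w(t)),
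\]
where $x^0\in S$ attains $\sigma(w^0)$. The cut is $G=\varphi(Px,\cdot)$ for some $x\in S$ attaining $\sigma(w(t))$.

Let $\eps\in(0,1)$ be the tolerance, used as in \cite[Section 4]{HLR}. \emph{Pass} $k=0,1,\dots$ goes through the vertices $t$ of $\T^k$ and solves their LPs. If $z(t)>\eps$, the cut is stored and we say that $t$ \emph{is cut}. The variant `break' ends the pass after the first stored cut, whereas `no break' treats all vertices. If no cut has been stored, the algorithm stops. Otherwise $\T^{k+1}$ is obtained from $\T^k$ by adding the stored inequalities $G\geq0$.

For fixed $C$, $c$ and either of the two algorithms, let $\Lambda(\eps)$ be the supremum of the number of LPs solved by `no break', taken over all normalized problems and all choices of optimal LP solutions. The phrase ``for small $\eps$'' refers to a threshold depending only on $C$ and $c$.

\begin{remark}\label{rem_scale}
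If $-Rc\leq_C Px\leq_C Rc$ on $S\neq\emptyset$, then the objective $(Px+Rc)/(2R)$ gives a normalized problem. It is made linear by an additional variable fixed to $1$. The runs of the algorithms on the two problems correspond to each other, with depths and tolerance divided by $2R$.
\end{remark}

For a normalized problem we have $0\leq Z^TPx\leq\one$ on $S$. Hence increasing a component of $\omega\in\R^\ell_+$ by $\alpha\geq 0$ increases $\sigma(Z\omega)$ by an amount in $[0,\alpha]$. Let $s\in\R^\ell_+$, and let $\omega$ maximize $\sigma(Z\omega)-\omega^Ts$ subject to $\omega\geq0$, $\one^T\omega=1$. If the maximum is positive, then
\begin{equation}\label{eq_supp}
s_i\geq1\quad\Longrightarrow\quad\omega_i=0 .
\end{equation}
Indeed, otherwise setting $\omega_i$ to zero would not decrease the value, and rescaling to $\one^T\omega=1$ would then increase it.

For comparison we record a bound for `break'. It follows from a standard packing argument, of which much sharper forms are known for related algorithms \cite{AUU,LBK}.

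\begin{proposition}\label{prop_break}
On normalized problems, `break' makes $O(\eps^{-\ell})$ cuts and solves $O(\eps^{-\ell(q+1)})$ LPs, with constants depending only on $C$ and $c$.
\end{proposition}
\begin{proof}
Let $t$ be cut by $G$ and let $t'$ be cut later. Then $G(t)<-\eps$ and $G(t')\geq0$.

In the primal case, write the normal of $G$ as $Z\omega$ with $\omega\geq0$. By \eqref{eq_supp}, $\omega_i>0$ implies $(Z^Tt)_i<1$. Hence the points $\min\{Z^Tt,2\cdot\one\}$ and $\min\{Z^Tt',2\cdot\one\}$ of $[0,2]^\ell$ differ by more than $\eps$ in some component.

In the dual case, let $G=\varphi(Px,\cdot)$. The function $w\mapsto w^TPx-\sigma(w)$ vanishes at $w(t)$ and has the value $G(t')+z(t')>\eps$ at $w(t')$. Its Lipschitz constant is bounded in terms of $C$ and $c$.

In both cases there is room for only $O(\eps^{-\ell})$ cuts. Every $\T^k$ therefore has $O(\eps^{-\ell q})$ vertices.
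\end{proof}

\section{Lower bounds for the variant `no break'}\label{sec_lower}

The proof of Proposition \ref{prop_break} fails for `no break', since cuts made in the same pass can be arbitrarily close to each other. We exploit this in three steps. First we construct a polyhedron for which each pass finds a single inequality and the depth decreases slowly. Then we replace each inequality by a block of almost equal inequalities, in such a way that the vertices created by two consecutive blocks reveal all members of the next block. Finally we choose blocks that create many vertices.

\subsection{A slow sequence of cuts}

Let $p\geq2$ and $\rho:=4^{-1/p}\in[\frac12,1)$. On the $p$-dimensional space
$E:=\{u=(x,\lambda)\in\R^p\times\R\mid\one^Tx=0\}$
we define
\[
g_j(u):=\lambda-\rho^jx_{[j]}+\rho^{2j},\qquad j\geq1-p,
\]
where $[j]\in\{1,\dots,p\}$ is congruent to $j$ modulo $p$. Any $p$ consecutive functions $g_j$ are affine coordinates on $E$. For $k\geq0$, let $v^k$ be the common zero of $g_{k-p+1},\dots,g_k$, and set
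\[
U_k:=\{u\in E\mid g_j(u)\geq0,\ 1-p\leq j\leq k\},\qquad z_k:=3\rho(1+\rho)\rho^{2k}.
\]
Note that $2\rho^{2k}<z_k<6$.

\begin{proposition}\label{prop_slow}
Let $k\geq 0$.
\begin{enumerate}
\item[(i)] We have $g_j(v^k)>0$ for $j\leq k-p$, and $g_j(v^k)>g_{k+1}(v^k)=-z_k$ for $j\geq k+2$.
\item[(ii)] If $u\in U_k$ and $g_j(u)<0$ for some $j$, then $g_i(u)>0$ for all $i\leq k-p$.
\item[(iii)] In the coordinates $g_{1-p},\dots,g_0$, each $g_j$ with $j\geq1$ has coefficients at least $3/(16p)$ and a constant term in $(-6,0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $b_j(\lambda):=\rho^j+\lambda\rho^{-j}$, so that $g_j(u)=\rho^j(b_j(\lambda)-x_{[j]})$.

(i) At $v^k$ we have $x_{[i]}=b_i(\lambda)$ for $k-p<i\leq k$. The condition $\one^Tx=0$ gives $\lambda=-\mu$ with $\mu:=\rho^{2k-p+1}$. For such $i$ and $j=i+sp$ we obtain
\[
-g_j(v^k)=(1-4^{-s})(4^{-s}\rho^{2i}+\mu).
\]
This has the sign of $s$. Moreover, $\rho^{2i}\leq4\rho\mu$, with equality only for $i=k-p+1$. For $s=1$ the expression is thus at most $\frac34(1+\rho)\mu=z_k$, with equality exactly for $j=k+1$. For $s\geq2$ it is less than $(1+\rho/4)\mu$, which is at most $z_k$ because $\rho\geq\frac12$.

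(ii) We have $b_j(\lambda)-b_{j-p}(\lambda)=(\rho^{-j}-\rho^{p-j})(\lambda-\rho^{2j-p})$. If $\lambda\geq\rho^{2k+2-p}$, then $b_j(\lambda)\geq b_{j-p}(\lambda)$ for all $j>k$, and no $g_j(u)$ is negative. Hence $\lambda<\rho^{2k+2-p}$, and $x_{[i]}\leq b_{i+p}(\lambda)<b_i(\lambda)$ for $i\leq k-p$.

(iii) Let $j=i+sp$ with $1-p\leq i\leq0$ and $s\geq1$. Up to additive constants, $g_j$ equals $4^{-s}g_i+(1-4^{-s})\lambda$, and $\lambda$ equals the convex combination of $g_{1-p},\dots,g_0$ with weights proportional to $\rho^{p-1},\dots,\rho^0$. These weights are at least $1/(4p)$. The constant term is $g_j(v^0)$, which was computed in (i).
\end{proof}

\subsection{Replacing cuts by blocks}

Let $q=p+\nu$ with $\nu\geq2$. On $\R^\nu$ we use the linear forms $\beta_i(\xi):=\xi_i$, $i=1,\dots,\nu$, and $\beta_0(\xi):=-\one^T\xi$. For a parameter $L>0$ let
\[
\Sigma:=\{\xi\in\R^\nu\mid\beta_i(\xi)\geq-L,\ i=0,\dots,\nu\}.
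\]
Write $h:=g_{1-p}$. We identify $(u,\zeta)\in E\times\R^\nu$ with the point $y\in\R^q$ whose coordinates are
\[
h(u)+\beta_i(\zeta)/L\quad(0\leq i\leq\nu),\qquad g_j(u)\quad(2-p\leq j\leq0).
\]
Adding $z\one$ to $y$ increases every $g_j(u)$ by $z$ and leaves $\zeta$ unchanged. The number $h(u)$ is the mean of the first $\nu+1$ coordinates. If $y\geq0$, then $h(u)\geq 0$ and $\zeta=h(u)\xi$ for some $\xi\in\Sigma$. For an affine function $a(\xi)=a_0+\bar a^T\xi$ we set $\hat a(y):=a_0h(u)+\bar a^T\zeta$. This is linear in $y$, and it equals $h(u)a(\xi)$ when $\zeta=h(u)\xi$.

Let $A_0=A_1=\{0\}$ and let $A_2,\dots,A_J$ be non-empty finite sets of affine functions on $\R^\nu$. For $\delta>0$ and $1\leq j\leq J$, \emph{block} $j$ consists of the functions
\[
G_{j,a}(y):=g_j(u)-\delta\,\hat a(y),\qquad a\in A_j .
\]
For $0\leq k\leq J$ we set
\[
\RR^k:=\{y\in\R^q_+\mid G_{j,a}(y)\geq0\text{ for }1\leq j\leq k,\ a\in A_j\}.
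\]
In this subsection, depths refer to $\Q=\RR^J$ and $d=\one$. By Proposition \ref{prop_slow} (iii), for small $\delta$,
\begin{equation}\label{eq_coeff}
\text{each $G_{j,a}$ has coefficients at least $1/(6q^2)$ and a constant term in $(-6,0)$.}
\end{equation}
Hence all $G_{j,a}$ are positive on $\R^q_+\setminus\Gamma$, where $\Gamma:=\{y\geq0\mid\one^Ty\leq36q^2\}$.

For $k\geq1$ we have $h(v^k)>0$, and we set $\kappa_k:=h(v^k)/(h(v^k)+z_k)$. These numbers depend only on $p$ and $k$. The blocks will be linked by the following condition.
\begin{equation}\tag{E}\label{E}
\text{For $1\leq k<J$, the set $\{\kappa_k\xi\mid\xi\text{ is a node of }(A_{k-1},A_k)\}$ exposes $A_{k+1}$.}
\end{equation}

\begin{proposition}\label{prop_block}
Assume \eqref{E} and let $0<\eps\leq\rho^{2J}$. For all sufficiently small $\delta>0$ and $0\leq k\leq J$, the following statements hold.
\begin{enumerate}
\item[(a)] If $t$ is a vertex of $\RR^k$ with $z(t)>\eps$, then $k<J$, and all inequalities of $\RR^J$ that are active at $t+z(t)\one$ belong to block $k+1$.
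\item[(b)] If $k<J$ and $a\in A_{k+1}$, then $\RR^k$ has a vertex $t$ with $z(t)>\eps$ such that $G_{k+1,a}\geq0$ is the only inequality of $\RR^J$ active at $t+z(t)\one$.
\end{enumerate}
Statement (a) also holds for the vertices of every polyhedron obtained from $\RR^k$ by replacing each $A_j$, $j\leq k$, by a non-empty finite subset of $\conv A_j$.
\end{proposition}
\begin{proof}
The constants in $O(\delta)$ may depend on all data except $\delta$ and the vertex considered. Let $f_j:=\max_{a\in A_j}a$ for $j\geq1$, and $f_j:=0$ for $j\leq0$. For $\xi\in\Sigma$, the affine injection $u\mapsto(u,h(u)\xi)$ maps $u$ into $\RR^k$ if and only if
\begin{equation}\label{eq_slice}
g_j(u)\geq\delta f_j(\xi)h(u),\qquad 1-p\leq j\leq k .
\end{equation}
Indeed, the first $\nu+1$ coordinate inequalities together reduce to $h(u)\geq0$, and then each block reduces to one inequality.

(a) Write $t=(u,h(u)\xi)$ with $\xi\in\Sigma$. Since $t\notin\RR^J$, we have $t\in\Gamma$. The depth is the largest of the zeros of the functions $z\mapsto G_{j,a}(t+z\one)$, so
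\begin{equation}\label{eq_depth}
z(t)=\max_{1\leq j\leq J}(-g_j(u))+O(\delta).
\end{equation}
By \eqref{eq_slice}, \eqref{eq_depth} and $z(t)>\eps$, every limit of such points $u$ as $\delta\to0$ belongs to $U_k\setminus U_J$. We use the compactness of $\Gamma$ and Proposition \ref{prop_slow} (ii). For small $\delta$ they show that $k<J$ and that the values $g_i(u)$, $i\leq k-p$, exceed a positive constant. Thus only the last $p$ inequalities of \eqref{eq_slice} can be active at $u$.

As $t$ is a vertex of $\RR^k$, the point $u$ is a vertex of the polyhedron \eqref{eq_slice}. So these $p$ inequalities are all active, and $u=v^k+O(\delta)$. Proposition \ref{prop_slow} (i) now yields $z(t)=z_k+O(\delta)$ and
\[
G_{j,a}(t+z(t)\one)=g_j(v^k)+z_k+O(\delta)>0\qquad\text{for }j\neq k+1 .
\]
The coordinates of $t+z(t)\one$ are positive, too. This proves (a). Concerning the $f_j$ in \eqref{eq_slice} we used only a bound on $\Sigma$. The same bound holds for all subsets of $\conv A_j$, which gives the last assertion.

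(b) For $k=0$ take $t=0$ and note that $A_1$ has one element. Let $k\geq1$, and let $\xi$ be a node of $(A_{k-1},A_k)$ such that $a$ is the only element of $A_{k+1}$ active at $\kappa_k\xi$. For small $\delta$, the last $p$ inequalities of \eqref{eq_slice}, read as equations, have a unique solution $u=v^k+O(\delta)$. It satisfies the other inequalities, and $h(u)>0$. Thus $t:=(u,h(u)\xi)\in\RR^k$.

To see that $t$ is a vertex, let $(u',\zeta')$ be close to $t$ and satisfy with equality all inequalities of $\RR^k$ active at $t$. Since $p\geq2$, the indices $k-1$ and $k$ are among the last $p$. Therefore $\zeta'/h(u')$ solves the system associated with the node $\xi$. It follows that $\zeta'=h(u')\xi$, and then $u'=u$.

We have $z(t)=z_k+O(\delta)>\eps$. At the point $t+z(t)\one$, the quotient $\zeta/h$ is
\[
\frac{h(u)}{h(u)+z(t)}\,\xi=\kappa_k\xi+O(\delta).
\]
Hence $G_{k+1,a}$ is strictly smaller there than the other members of its block. Together with (a), this proves (b).
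\end{proof}

\subsection{Rapidly growing blocks}

We now let $\nu=4r-2$ for an integer $r\geq1$. The blocks will be dual to cyclic polytopes, and their vertices are found by Gale's argument \cite{Gale}. Let $\gamma:=(1+\sqrt5)/2$ and $\bar r:=\max\{r,\gamma\}$.

\begin{proposition}\label{prop_grow}
For every $J\geq6$ there are $L$ and $A_2,\dots,A_J$ such that \eqref{E} holds and the numbers $N_j:=|A_j|$ satisfy
\begin{equation}\label{eq_rec}
N_4=N_5=4r-1,\qquad N_j=\binom{N_{j-2}-r}{r}\binom{N_{j-1}-r}{r}\quad(6\leq j\leq J).
\end{equation}
Moreover, $\log_2N_J\geq\bar r^{\,J-6}$.
\end{proposition}
\begin{proof}
The sets $A_j$ will not depend on $L$. At the end, $L$ is taken so large that $\kappa_2\nu L>1$ and that $\Sigma$ contains the finite sets $X_k$ below.

Let $A_2:=\{\beta_0,\dots,\beta_\nu\}$ and $A_3:=A_2\cup\{1\}$. At a vertex of $\Sigma$, one $\beta_i$ equals $\nu L$ and the others equal $-L$. The origin is a node of $(A_1,A_2)$. This gives \eqref{E} for $k=1,2$. Let $X_3=X_4$ consist of the $\nu+1$ points at which $\nu$ of the forms $\beta_i$ equal $1$. They are nodes of every pair that has $A_3$ as a member. Fix any surjective linear map $F^3\colon\R^\nu\to\R^{2r-1}$.

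Suppose that, for some $k\geq3$, a finite set $X_k$ of nodes of $(A_{k-1},A_k)$ and a surjective affine map $F^k\colon\R^\nu\to\R^{2r-1}$ are given. Choose an affine map $F^{k+1}=(F_1,\dots,F_{2r-1})$ such that $(F^k,F^{k+1})$ is bijective and $F_1$ is injective on $\kappa_kX_k$. For $\xi\in X_k$, let $\tau(\xi)$ be the maximizer of the strictly concave function $\tau\mapsto F_1(\kappa_k\xi)\tau-\tau^{2r}$. These numbers are distinct, and we denote their set by $T$. Put
\[
A_{k+1}:=\{a_\tau\mid\tau\in T\},\qquad a_\tau:=\sum_{i=1}^{2r-1}\tau^iF_i-\tau^{2r}.
\]
After multiplying $F_2,\dots,F_{2r-1}$ by a small positive number, $a_{\tau(\xi)}$ is the only active element at $\kappa_k\xi$ for every $\xi\in X_k$. So \eqref{E} holds for this $k$, and $N_{k+1}=|X_k|$.

There are $\binom{N_{k+1}-r}{r}$ ways to select $r$ disjoint pairs of consecutive elements of $T$. For each selection, the monic polynomial $\pi$ with these $2r$ roots is non-negative on $T$. Write $\pi(\tau)=\tau^{2r}-\sum_{i=1}^{2r-1}\alpha_i\tau^i+\alpha_0$. If $F^{k+1}(\xi)=(\alpha_1,\dots,\alpha_{2r-1})$, then $a_\tau(\xi)=\alpha_0-\pi(\tau)$, so exactly the selected elements are active. Conversely, if the selected elements agree at $\xi$, then $F^{k+1}(\xi)$ has this value. Let $V_{k+1}$ be the set of the $\binom{N_{k+1}-r}{r}$ values obtained in this way. For $k\geq4$, the set
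\[
X_{k+1}:=(F^k,F^{k+1})^{-1}(V_k\times V_{k+1})
\]
consists of nodes of $(A_k,A_{k+1})$. This completes the construction and proves \eqref{eq_rec}.

If $r=1$, then $N_6=4$, $N_7=6$ and $N_j-2\geq(N_{j-2}-2)(N_{j-1}-2)$. Hence $\log_2(N_j-2)\geq\gamma^{j-6}$ for $j\geq 6$. If $r\geq2$, set $\mu_j:=N_j/r-1$. Then $\mu_4,\mu_5\geq2$, and by induction
\[
\mu_j\geq(\mu_{j-2}\mu_{j-1})^r/r-1\geq2\mu_{j-1}^r-1\geq\mu_{j-1}^r .
\]
Hence $\log_2N_j\geq r^{j-5}$.
\end{proof}

\subsection{The lower bound}

It remains to insert a small copy of $\RR^J$ into an upper or a lower image.

\begin{proposition}\label{prop_embed}
For each of the two algorithms there is $\vartheta>0$, depending only on $C$ and $c$, with the following property. Let $\eps\leq1$, and let \eqref{eq_coeff} and statements (a) and (b) of Proposition \ref{prop_block} hold. Then there is a normalized problem on which every run of `no break' with tolerance $\vartheta\eps$ makes at least $|A_J|$ distinct cuts.
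\end{proposition}
\begin{proof}
We first choose a polyhedron $\B$ with a vertex $v$ at which exactly $q$ inequalities are active, each strictly increasing along $d$. In the primal case we take $\B:=\{y\mid Z^Ty\geq b^0\}$ with a generic vector $b^0$, and any vertex $v$.

In the dual case, choose $\tilde w$ in the relative interior of $W$ such that the unit vectors $\hat w^i$ pointing from $\tilde w$ to $w^i$, $i=0,\dots,\ell$, are distinct. Let $\alpha_i(w):=b^0_i-(\hat w^i)^T(w-\tilde w)$ and
\[
\B:=\{y^*\mid w(y^*)\in W,\ y^*_q\leq\alpha_i(w(y^*)),\ i=0,\dots,\ell\}.
\]
For $b^0=0$, the function $\alpha_i$ is the only smallest one at $w^i$, and $\tilde w$ is the only maximizer of $\min_i\alpha_i$ on $W$. For small generic $b^0$ the first property persists, and a vertex $v$ of $\B$ with maximal last coordinate is as required. Note that $w(v)$ is none of the $w^i$.

Let $\iota$ be an affine bijection that maps $\R^q_+$ onto the set defined by the $q$ inequalities active at $v$ and satisfies $\iota(y+\one)=\iota(y)+\vartheta_0d$. We take $\vartheta_0>0$ so small that the other inequalities of $\B$ are strict on $\iota(\Gamma)$. In the dual case we also require that $w(\iota(\Gamma))$ contains none of the $w^i$, and that $\vartheta_0<\alpha_0(w^i)-\alpha_i(w^i)$ for $i\geq1$. The polyhedron
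\[
\Q:=\B\cap\iota(\RR^J)
\]
agrees with $\B$ outside $\iota(\Gamma)$.

Next we define the problem, with $P$ being the identity. In the primal case, let $S$ be the convex hull of the vertices of $\Q$. The recession cone of $\Q$ is $C$, so $\P=\Q$. Each $w^i$, $i\geq 1$, is the normal of a facet of $C$, and hence of an unbounded facet of $\B$. Therefore $\T^0=\B$.

In the dual case, each inequality of $\Q$ other than the conditions $w(y^*)\in W$ is a positive multiple of $\varphi(y,\cdot)\geq0$ for a unique $y$. Let $S$ be the convex hull of these points $y$, so that $\D^*=\Q$. The initial LP finds $\alpha_0$. With tolerance $\vartheta_0\eps$, pass $0$ finds $\alpha_1,\dots,\alpha_\ell$. Therefore $\T^1=\B$.

So both algorithms reach $\B=\B\cap\iota(\RR^0)$. Consider a pass that starts from $\B\cap\iota(\RR^k)$ with $k<J$. A point $t$ of this set with positive depth lies in $\iota(\Gamma)$, and so does $t+z(t)d$. On $\iota(\Gamma)$ the additional inequalities of $\B$ are strict. Hence the vertices of depth greater than $\vartheta_0\eps$ are exactly the images of the vertices of $\RR^k$ of depth greater than $\eps$.

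By (a) and Farkas' lemma, every cut of this pass is a non-negative combination of the functions $G_{k+1,a}\circ\iota^{-1}$. By (b), each of these functions occurs as a cut, up to a positive factor. The pass thus makes at least $|A_{k+1}|$ distinct cuts and ends with $\B\cap\iota(\RR^{k+1})$.

Finally, \eqref{eq_coeff} shows in both cases that $S$ lies in a bounded set that depends only on $\B$ and $\iota$. Remark \ref{rem_scale} completes the proof.
\end{proof}

\begin{theorem}\label{th_lower}
Let $q\geq4$, and let $C$ and $c$ be arbitrary. For each of the two algorithms and for small $\eps$, there is a normalized problem on which every run of `no break' solves at least
\[
\exp\bigl(\eps^{-(q\ln q)/42}\bigr)
\]
LPs. For $q=4$, this number can be replaced by $\exp(\eps^{-1/3})$. In the primal case, `break' makes only $O(\log(1/\eps))$ cuts on the same problem.
\end{theorem}
\begin{proof}
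Let $r:=\lceil q/8\rceil$, $\nu:=4r-2$ and $p:=q-\nu$. For $q\leq8$ we have $p=q-2$ and $\gamma^5>q$. For $q\geq9$ we have $p\geq(q-3)/2$ and $r^5>8r\geq q$. In all cases, $p\geq\max\{2,q/3\}$ and $\bar r^{\,5}>q$.

Let $J:=\lfloor p\log_{16}(\vartheta/\eps)\rfloor$, so that $\eps/\vartheta\leq\rho^{2J}$. We take the sets of Proposition \ref{prop_grow} and apply Propositions \ref{prop_block} and \ref{prop_embed} with $\eps/\vartheta$ in place of $\eps$. Every run solves at least $N_J$ LPs, and
\[
\log_2N_J\geq\bar r^{\,-7}(\vartheta/\eps)^{p\log_{16}\bar r}.
\]
The exponent is at least $q\ln q/(15\ln16)>(q\ln q)/42$. For $q=4$ it equals $\log_4\gamma>1/3$.

Now consider the primal algorithm with break. We apply the last assertion of Proposition \ref{prop_block} inductively. It shows that the $j$-th cut is a positive multiple of $G_{j,a}\circ\iota^{-1}$ for some $a\in\conv A_j$, and that there are at most $J$ cuts.
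\end{proof}

\begin{remark}
The theorem counts distinct cuts, so it remains true if LP solutions are stored for vertices that appear again. The effect disappears if every vertex that violates a cut made earlier in the same pass is skipped. The proof of Proposition \ref{prop_break} then applies without change.
\end{remark}

\section{Upper bounds for the variant `no break'}\label{sec_upper}

To see that Theorem \ref{th_lower} has the right form, we need to know how often the growth can compound, that is, we need a bound on the number of passes. Vertices of depth at most $\eps$ are never cut, so the argument has two parts. An integral over the violated inequalities, in the spirit of the cap volumes of \cite{BL}, shows that the depths fall below $\eps+\eps^2$. A determinant argument, known from the bound on the eluder dimension of linear functions \cite{RVR}, then shows that the algorithm stops. Throughout this section, the problem is normalized.

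Let $\theta:=8\ell$, and let $\Omega$ be a solid compact convex subset of $\R^{\ell'}$ with $\ell'\leq\ell$. For continuous functions $\psi$ and $\chi$ on $\Omega$ we set
\[
\Phi(\chi):=\int_\Omega\chi_+^\theta,\qquad\Phi_\psi(\chi):=\int_\Omega\bigl(\psi_+^\theta+\theta\psi_+^{\theta-1}(\chi-\psi)\bigr).
\]
The functional $\Phi_\psi$ is affine and monotone. By convexity, the difference $\Delta$ of the two integrands is non-negative, so $\Phi_\psi\leq\Phi$.

\begin{proposition}\label{prop_gain}
Let $\chi$ be concave and let $\psi-\chi$ be affine. If $\chi$ attains its maximum at a point where $\psi\leq0$, then $\Phi_\psi(\chi)\leq\frac34\Phi(\chi)$.
\end{proposition}
\begin{proof}
The case $\max\chi\leq0$ is clear. Otherwise we may assume that the maximum is $1$ and is attained at the origin. Where $\chi>0$, we have $\Delta=\chi^\theta f(\psi_+/\chi)$ with $f(x):=1-\theta x^{\theta-1}+(\theta-1)x^\theta$. The function $f$ decreases on $[0,1]$ and increases on $[1,\infty)$. Since $\theta\geq16$,
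\[
f(1-2/\theta)\geq1-3\exp(-15/8)>\tfrac12,\qquad f(1+2/\theta)\geq1 .
\]
Hence $\Delta\geq\frac12\chi_+^\theta$ outside the set where $|\psi-\chi|<2/\theta$.

The affine function $\psi-\chi$ is at most $-1$ at the origin. So a ray from the origin meets this set, if at all, within an interval of radii $(s_1,s_2)$ with $s_1/s_2\geq1-4/\theta$. Extended by zero, $\chi_+$ is non-increasing along the ray. The interval therefore carries at most the fraction $1-(s_1/s_2)^{\ell'}\leq\frac12$ of the integral $\int\chi_+^\theta s^{\ell'-1}\,ds$ over the ray. Polar coordinates give $\int_\Omega\Delta\geq\frac14\Phi(\chi)$.
\end{proof}

We attach a function $\psi_t$ and an index set $I(t)$ to each $t\in\T^0$. Let $R:=30\ell$. In the dual case we set
\[
\Omega:=\P\cap(2c-C),\qquad\psi_t(\omega):=-\varphi(\omega,t)-\eps,\qquad I(t):=\emptyset .
\]
In the primal case, vertices can lie far away, so we truncate. Let $\Omega:=\{\omega\in\R^\ell_+\mid\one^T\omega\leq1\}$ and $\chi_s(\omega):=\sigma(Z\omega)-\omega^T(s+\eps\one)$, and set
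\[
s(t):=\min\{Z^Tt,R\one\},\qquad\psi_t:=\chi_{s(t)},\qquad I(t):=\{i\mid(Z^Tt)_i>R\}.
\]
In both cases the following statements hold.
\begin{enumerate}
\item[(A)] $\psi_t(\omega)$ is concave in $\omega$. It is convex in $t$ and non-increasing along the directions of $\T^0$. We have $\psi_t\leq1$, and $\psi_t\geq-R-1$ if $t$ is a vertex of some $\T^k$.
\item[(B)] A vertex $t$ of $\T^k$ is cut if and only if $\max\psi_t>0$. In this case, $\psi_t$ has a maximizer $\omega(t)$ that vanishes on $I(t)$ and has the following property: if $t'\in\T^{k+1}$ and $\omega(t)$ vanishes on $I(t')$, then $\psi_{t'}(\omega(t))\leq-\eps$.
\end{enumerate}
Statement (A) follows from the definitions and the normalization. In (B), $\omega(t)$ is the point $Px$ defining the cut $G$ in the dual case. In the primal case, $\omega(t)\geq 0$ is chosen such that $Z\omega(t)$ is the normal of $G$. By \eqref{eq_supp}, truncation changes neither a positive maximum nor its maximizers. The last inequality holds because $\psi_{t'}(\omega(t))=-G(t')-\eps$.

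\begin{proposition}\label{prop_pass}
For small $\eps$, `no break' stops after at most $63\,\ell\ln(1/\eps)$ passes.
\end{proposition}
\begin{proof}
\emph{Step 1.} We claim that $\Phi(\psi_t)\leq(3/4)^k\vol\Omega$ for all $t\in\T^k$. For $k=0$ this follows from (A). Let $t\in\T^{k+1}$ and $\psi:=\psi_t$. Write $t$ as a convex combination $\sum_j\lambda_jt^j$ of vertices of $\T^k$ plus an element of the recession cone. In the dual case let $\chi^j:=\psi_{t^j}$. In the primal case let $\chi^j:=\chi_{s^j}$, where $s^j$ arises from $s(t^j)$ by raising the components in $I(t)$ to $R$. Then $s(t)\geq\sum_j\lambda_js^j$. In both cases $\chi^j\leq\psi_{t^j}$ and $\psi\leq\sum_j\lambda_j\chi^j$, so that
\[
\Phi(\psi)=\Phi_\psi(\psi)\leq\sum_j\lambda_j\Phi_\psi(\chi^j).
\]
It suffices to show that $\Phi_\psi(\chi^j)\leq\frac34\Phi(\psi_{t^j})$.

If $t^j$ is not cut, then $\Phi_\psi(\chi^j)\leq\Phi(\chi^j)=0$. If $t^j$ is cut and $\omega(t^j)$ vanishes on $I(t)$, then $\omega(t^j)$ maximizes $\chi^j$, and Proposition \ref{prop_gain} applies by (B).

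The remaining case occurs only for the primal algorithm. By \eqref{eq_supp}, there is an index $i$ with $s(t^j)_i<1$ and $s^j_i=R$. If $\omega\in\Omega$ and $\chi^j(\omega)>0$, then $\omega_i<1/R$ and
\[
\psi_{t^j}(\omega+\omega_ie^i)\geq\chi^j(\omega)+\omega_i(R-2-\eps)\geq\chi^j(\omega).
\]
The linear map $\omega\mapsto(\omega+\omega_ie^i)/(1+1/R)$ sends these points into $\Omega$ and has determinant $2(1+1/R)^{-\ell}$. As $\psi_{t^j}$ is positively homogeneous, we get
\[
\Phi(\psi_{t^j})\geq2(1+1/R)^{-9\ell}\Phi(\chi^j)\geq\tfrac43\Phi(\chi^j)\geq\tfrac43\Phi_\psi(\chi^j).
\]

\emph{Step 2.} Let $t$ be a vertex of $\T^k$ with $\eta:=\max\psi_t>0$, and set $\alpha:=\eta/(2R+4)$. Shrink $\Omega$ by the factor $\alpha$ towards a maximizer of $\psi_t$. On the resulting set, (A) gives $\psi_t\geq\eta/2\geq\alpha$. Step 1 yields $\alpha^{9\ell}\leq(3/4)^k$. Thus $\psi_t\leq\eps^2$ for all vertices $t$ of $\T^k$ as soon as
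\[
k\geq k_0:=\Bigl\lceil\frac{9\ell}{\ln(4/3)}\ln\frac{2R+4}{\eps^2}\Bigr\rceil .
\]

\emph{Step 3.} Let $N:=2^\ell(2\ell+4)$ and suppose that pass $k_1:=k_0+N-1$ makes a cut. For $k=k_1,k_1-1,\dots,k_0$ we choose a vertex $t^k$ of $\T^k$ that is cut, such that with $\omega^k:=\omega(t^k)$
\begin{equation}\label{eq_sum}
\sum_{j=k}^{k_1}\psi_{t^k}(\omega^j)>0 .
\end{equation}
For $k=k_1$, any vertex that is cut will do. For $k<k_1$, the function $t\mapsto\sum_{j>k}\psi_t(\omega^j)$ is positive at $t^{k+1}\in\T^k$. By (A), it is positive at some vertex $t^k$ of $\T^k$. By (B), this vertex is cut and \eqref{eq_sum} holds.

Each term in \eqref{eq_sum} is at most $\eps^2$, so each has modulus at most $N\eps^2$. We keep $2\ell+4$ indices for which $I(t^k)$ is the same set, and renumber them $1,\dots,2\ell+4$ in increasing order. From the definition of $\psi_t$, we can write $\psi_{t^k}(\omega^j)=(a^j)^Tb^k$ with vectors $a^j,b^k\in\R^{\ell+1}$ that are bounded in terms of $C$ and $c$. Using (B), we have
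\[
|(a^j)^Tb^k|\leq N\eps^2\quad(j\geq k),\qquad|(a^{k-1})^Tb^k|\geq\eps\quad(k\geq 2).
\]
Let $H_k:=\eps^4\,\mathrm{Id}+\sum_{j\geq k}a^j(a^j)^T$. Then $(b^k)^TH_kb^k\leq K\eps^4$ with $K$ depending only on $C$ and $c$. The Cauchy--Schwarz inequality gives
\[
\frac{\det H_{k-1}}{\det H_k}=1+(a^{k-1})^TH_k^{-1}a^{k-1}\geq\frac1{K\eps^2}.
\]
Consequently, $\det H_1\geq\eps^{4(\ell+1)}(K\eps^2)^{-(2\ell+3)}=K^{-(2\ell+3)}\eps^{-2}$. For small $\eps$ this is impossible, since $H_1$ is bounded. So there are at most $k_0+N$ passes, and it remains to note that $18/\ln(4/3)<63$.
\end{proof}

\begin{theorem}\label{th_upper}
For both algorithms and small $\eps$, we have $\Lambda(\eps)\leq\eps^{-70\ell}$ if $q\leq3$, and $\Lambda(\eps)\leq\exp(\eps^{-64\ell\ln q})$ for every $q$.
\end{theorem}
\begin{proof}
Let $m_k$ be the number of inequalities describing $\T^k$. The number $m_0$ depends only on $C$. If $q\leq3$, then pass $k$ solves at most $2m_k$ LPs, so $m_{k+1}\leq3m_k$. In general it solves at most $\binom{m_k}q$ LPs, so $m_{k+1}\leq m_k^q$. Now apply Proposition \ref{prop_pass} and use $63\ln3<70$.
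\end{proof}

Theorems \ref{th_lower} and \ref{th_upper} answer the question of the introduction.

\begin{corollary}
For both algorithms and every ordering cone, $\Lambda(\eps)$ is bounded by a polynomial in $1/\eps$ as $\eps\to0$ if and only if $q\leq3$. For $C=\R^q_+$, $q\geq4$ and small $\eps$,
\[
\frac{q\ln q}{42}\leq\frac{\ln\ln\Lambda(\eps)}{\ln(1/\eps)}\leq64\,q\ln q .
\]
\end{corollary}

\section{Examples with four objectives}\label{sec_ex}

The problems in Section \ref{sec_lower} were posed directly in the objective space, which takes very many constraints. We now show that auxiliary variables give a short description. The tool is the extended formulation of a polygon with vertices $(\tau,\tau^2)$ due to Bogomolov, Fiorini, Maksimenko and Pashkovich \cite[Lemma 1]{BFMP}, which rests on the reflection relations of \cite{KP}. We need it in the following conic form.

\begin{proposition}[\cite{BFMP}]\label{prop_refl}
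Let $K_N:=\cone\{(1,\tau,\tau^2)\mid\tau=0,\dots,N\}$. For $N\geq1$,
\[
K_N=\{x+s\,(0,1,N)\mid x\in K_{\lfloor N/2\rfloor},\ 0\leq s\leq Nx_1-2x_2\}.
\]
\end{proposition}
\begin{proof}
The linear map $x\mapsto x+(Nx_1-2x_2)(0,1,N)$ sends the generator with parameter $\tau$ to the one with parameter $N-\tau$. So the right-hand side is a convex cone containing all generators of $K_N$. Each of its points lies between some $x\in K_{\lfloor N/2\rfloor}$ and the image of $x$, and hence in $K_N$.
\end{proof}

\begin{theorem}\label{th_small}
Let $C=\R^4_+$ and $c=\one$. For each of the two algorithms and every large integer $M$, there is a normalized problem with $m+n=O(M)$, whose entries are rational numbers of $O(M)$ bits, on which every run of `no break' with tolerance $M^{-3}$ solves at least $2^M$ LPs.
\end{theorem}
\begin{proof}
We use Section \ref{sec_lower} with $p=\nu=2$, $r=1$, $\rho=\frac12$ and $J:=6+\lceil\log_\gamma M\rceil$. Then $N_J\geq2^M$ and $\gamma^J=O(M)$. Recursion \eqref{eq_rec} reads $N_j=(N_{j-2}-1)(N_{j-1}-1)$, so $\log_2N_j\leq\gamma^j$ and $\sum_j\log N_j=O(M)$. The data $\B$, $\iota$ and $\vartheta$ do not depend on $M$ and can be taken rational. Since $\log_\gamma4<3$, we have $\eps:=M^{-3}/\vartheta\leq\rho^{2J}$ for large $M$.

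\emph{The blocks.} Let the affine functions $\xi\mapsto F^4(\kappa_3\xi)$ and $\xi\mapsto F^5(\kappa_4\xi)$ take the values $0,2,4$ and $2,0,4$, respectively, at the three points of $X_3$. For $k\geq5$ define
\[
F^{k+1}(\kappa_k\xi):=F^{k-1}(\xi)-1+(N_{k-1}-1)\bigl(F^k(\xi)-1\bigr).
\]
By induction, for $j\geq 4$ the map $(F^j,F^{j+1})$ is bijective, $F^j$ maps $\kappa_{j-1}X_{j-1}$ bijectively onto $\{0,2,\dots,2N_j-2\}$, and
\[
A_j=\{\tau F^j-\tau^2\mid\tau=0,\dots,N_j-1\},\qquad V_j=\{1,3,\dots,2N_j-3\}.
\]
So these are admissible choices in Proposition \ref{prop_grow}. The rational number $\kappa_k$ has $O(k)$ bits. Over a common denominator, each step of the recursion therefore adds $O(k+\log N_{k-1})$ bits. Thus all $F^j$, the points of all $X_k$, and a suitable $L$ have $O(M)$ bits.

\emph{The parameter $\delta$.} Whether \eqref{eq_coeff} and statements (a) and (b) of Proposition \ref{prop_block} hold is determined by the signs of finitely many polynomials in $\delta$. Apart from those in \eqref{eq_coeff}, these signs decide whether four inequalities determine a point $t$, whether $t$ satisfies a fifth one, and how the zeros of two inequalities on the line $t+\R\one$ compare with each other and with $\eps$.

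By Cramer's rule, the polynomials have bounded degree and coefficients of $O(M)$ bits. By Cauchy's root bound, their signs are constant on an interval $(0,2^{-O(M)}]$. The statements hold for all sufficiently small $\delta$, so they hold on the whole interval. Hence $\delta$ can be chosen with $O(M)$ bits.

\emph{The formulation.} We identify affine functions on $\R^4$ with vectors in $\R^5$. Let $\mathcal K$ be the cone generated by the functions that describe the polyhedron $\Q$ in Proposition \ref{prop_embed}. In the dual case we omit those that describe $W$. For $j\geq4$, block $j$ consists of the functions $g_j-\delta\tau\hat F^j+\delta\tau^2h$, so it generates a linear image of $K_{N_j-1}$. The number of other generators is bounded. Repeated use of Proposition \ref{prop_refl} gives $\mathcal K=\{Hx\mid Dx\geq0\}$, where $H$ and $D$ have $O(M)$ rows and columns and entries of $O(M)$ bits.

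In the primal case, Farkas' lemma shows that $y\in\Q$ if and only if $D^Tv=H^T\binom y1$ for some $v\geq0$. Let $S$ consist of these pairs $(y,v)$, with $y$ restricted to a fixed box containing all vertices of $\Q$. In the dual case, let $S$ consist of the pairs $(y,x)$ with $Dx\geq0$ and $Hx=\varphi(y,\cdot)$. With the objective $y$, we obtain the same upper or lower image as in Proposition \ref{prop_embed}, and $P[S]$ lies in a fixed bounded set. The proof of that proposition applies, and every run makes at least $N_J\geq 2^M$ cuts.
\end{proof}

By Proposition \ref{prop_break}, the number of LPs that `break' solves on these problems is polynomial in $M$.

\begin{example}
The table lists the block sizes for four objectives, as given by the construction and \eqref{eq_rec}. Before the scaling by $\vartheta$, block $j$ is found at vertices of depth $9\cdot4^{-j}+O(\delta)$.
\begin{center}
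\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|c|c|c|c|}
\hline
$j$ & 1&2&3&4&5&6&7&8&9&10&11&12&13\\
\hline
$N_j$ & 1&3&4&3&3&4&6&15&70&966&$66\,585$&$64\,253\,560$&$>4\cdot10^{12}$\\
\hline
\end{tabular}
\end{center}
For $J=13$ and sufficiently small $\delta$, the primal algorithm makes at most $13$ cuts with the break command and more than $4\cdot10^{12}$ cuts without it.
\end{example}

\end{document}
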